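# Minimax Quickest Change Detection from Two Reference Samples with Diffusion-Integrated Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Adibi, Maleki, Kulkarni and Poor analyze diffusion-integrated score CUSUM (DI-SCUSUM) under two assumptions: the stream follows the empirical distributions of the reference samples, and the increment has a Cramér root. We remove both assumptions and determine how much delay finite samples cost. Suppose that $N_0$ pre-change and $N_1$ post-change samples come from positive $\beta$-Hölder densities on a $d$-dimensional manifold, and that the false-alarm level is $\gamma$. Over all stopping rules, the minimax delay in excess of $\log\gamma/\mathrm{KL}$ has order

$$
\log\gamma\,\Big[N_0^{-1/2}+N_0^{-4\beta/(4\beta+d)}+\operatorname{median}(N_0,N_1,\log\gamma)^{-2\beta/(2\beta+d)}\Big].
$$

This holds up to an additive $O(\log\log\gamma)$, and up to a logarithmic factor when $\beta=d/2$. A reweighted DI-SCUSUM attains this order whenever the two samples have comparable sizes or both exceed $\log\gamma$. It does not use $\beta$, $d$ or the manifold, and its false-alarm guarantee holds for every pre-change distribution.

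## 1 Introduction

In quickest change detection, a change in distribution must be signaled promptly while false alarms stay rare. For known laws $P$ and $Q$ and average run length (ARL) $\gamma$, CUSUM has the optimal first-order delay $\log\gamma/\mathrm{KL}(Q\|P)$ (Page, 1954; Lorden, 1971; Pollak, 1985). We study the case in which each law is known only through a finite sample. Sampling error then weakens the evidence for a change and makes the false-alarm rate uncertain.

**Related Work.** Adibi et al. (2026) smooth the two samples by Gaussian noise and integrate the Hyvärinen score difference of Wu et al. (2023) over diffusion times. They obtain the delay

$$
\frac{\log\gamma}{\theta\lambda\,\mathrm{KL}(\widehat Q^\varepsilon\|\widehat P^\varepsilon)}+O(1).
$$

Here $\widehat P^\varepsilon,\widehat Q^\varepsilon$ are the smoothed empirical laws, $\lambda$ is a multiplier, and $\theta$ is an assumed Cramér root. The result concerns streams that resample the reference points, so it does not cover fresh observations.

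Moustakides and Basioti (2019) train a CUSUM on two samples and raise the question of how the sample size should relate to the false-alarm period. Liang and Veeravalli (2023) obtain first-order optimality when $P$ is known. Bhattacharyya and Ramdas (2026) obtain it for unrestricted unknown laws, in a limit where the change time grows. Guarantees conditional on a reference sample appear in Gandy and Kvaløy (2013) and in Liu, Prinster and Orabona (2026), whose delay bound depends on the mean gap of a fixed score. Gerber and Polyanskiy (2024) find, up to constants, the sample sizes needed for fixed-sample testing between two sampled smooth laws. To our knowledge, the minimax gap to the known-distribution delay has not been determined for two sampled nonparametric laws.

We determine this gap and introduce weighted DI-SCUSUM (WDI-SCUSUM), which gives signed weights to the shortest diffusion times. Adibi et al. mention weighted integration but give no guarantees for it.

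**Contributions.** (1) A detector with finite-sample false-alarm and delay bounds under the true laws, with no Cramér-root assumption (Theorems 1 and 2). (2) The minimax excess delay over all stopping rules, for all relative sizes of $N_0$, $N_1$ and $\log\gamma$ (Theorem 3). Its nonparametric term is governed by the median of these three numbers. (3) Optimality of the detector whenever that median is of order $\min(N_0,N_1)$ (Corollary 1).

## 2 Methodology

### 2.1 Change Model and Reference Samples

The observations $X_1,X_2,\ldots\in\mathbb R^D$ are independent, with law $P$ before time $\nu$ and law $Q$ from time $\nu$ on. The reference data $R=(\mathcal U,\mathcal V)$ consist of $N_0$ draws from $P$ and $N_1$ draws from $Q$, independent of each other and of the stream. A *procedure* maps $R$ to a possibly randomized stopping time $T\ge1$.

The stream expectations $\mathbb E_\nu$ and $\mathbb E_\infty$ are conditional on $R$. We use $\Pr$ for probabilities over $R$, and write $Pf=\int f\,dP$. Delay is measured by

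$$
\operatorname{CADD}(T)=\sup_{\nu\ge1}\mathbb E_\nu[T-\nu+1\mid T\ge\nu].
$$

The false-alarm requirement is

$$
\mathbb E_\infty T\ge\gamma,\qquad \mathbb P_\infty(T\le n)\le n/\gamma\quad\text{for all }n\ge1. \tag{1}
$$

The second condition follows Yakir (2008) and Ramdas (2026), who shows that the ARL alone can be uninformative when $P$ is unknown. For a CUSUM with i.i.d. increments it follows from the first. Indeed, $\mathbb P_\infty(T>jn)\le\mathbb P_\infty(T>n)^j$, so $\mathbb E_\infty T\le n/\mathbb P_\infty(T\le n)$.

For the delay results, let $\mathcal X\subset\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $d\ge1$. Densities are taken relative to its normalized volume. For $\beta>0$, the norm of $C^\beta$ is defined in a fixed finite atlas. It controls derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Given $B,I_{\min}>0$, put

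$$
\mathcal H=\{\text{densities }p:\|\log p\|_{C^\beta}\le B\},\qquad
\mathcal P=\{(P,Q):p,q\in\mathcal H,\ \mathrm{KL}(Q\|P)\ge I_{\min}\}.
$$

We assume that some pair $(P_*,Q_*)$ satisfies these inequalities strictly. Throughout,

$$
\ell=\log\frac qp,\quad I=\mathrm{KL}(Q\|P),\quad L=\log\gamma\ge2,\quad N=\min(N_0,N_1),\quad \alpha=\frac{2\beta}{2\beta+d}.
$$

Fix $\delta,\eta>0$ with $\delta+\eta<1$, and an integer $m\ge\beta$. Positive constants $c,C$ depend only on $\mathcal P,\delta,\eta,m$.

### 2.2 Weighted Score Integration

Let $\widehat P,\widehat Q$ be empirical measures, and let $\widehat p_h,\widehat q_h$ be their convolutions with $\mathcal N(0,2hI_D)$. Put $\widehat\ell_h=\log(\widehat q_h/\widehat p_h)$. The Hyvärinen score is $S_H(y;p)=\frac12\|\nabla\log p(y)\|^2+\Delta\log p(y)$. With $W\sim\mathcal N(0,I_D)$, the noise-averaged evidence of DI-SCUSUM at total scale $h$ is

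$$
\overline G_h(x)=2\,\mathbb E_W\big[S_H(x+\sqrt{2h}W;\widehat p_h)-S_H(x+\sqrt{2h}W;\widehat q_h)\big].
$$

The following identity is known in an equivalent denoising form (Kong, Brekelmans and Ver Steeg, 2023).

**Lemma 1 (Pointwise integration).** *For every $x$ and $\varepsilon>0$,*

$$
\int_\varepsilon^\infty\overline G_h(x)\,dh=\mathbb E_W\,\widehat\ell_\varepsilon(x+\sqrt{2\varepsilon}W).
$$

Appendix A.1 contains the proof. With $c_j=(-1)^{j-1}\binom mj$, define

$$
g_\varepsilon(x)=\int_\varepsilon^\infty\Big(\sum_{j=1}^mc_j\mathbf 1\{h\ge j^2\varepsilon\}\Big)\overline G_h(x)\,dh
=\mathbb E_W\sum_{j=1}^mc_j\,\widehat\ell_{j^2\varepsilon}(x+j\sqrt{2\varepsilon}W). \tag{2}
$$

The weight is one for $h\ge m^2\varepsilon$, and $m=1$ gives the unweighted integral. The weights cancel smoothing bias by extrapolation on the logarithmic scale, as Terrell and Scott (1980) did for density estimates.

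Lemma 3 and Theorems 1 and 2 also hold when $W$ is replaced by $0$ in the last expression of (2). That version needs no numerical integration, only $m$ evaluations of each Gaussian mixture.

### 2.3 The WDI-SCUSUM Stopping Rule

For $(P,Q)\in\mathcal P$ and bounded $g$,

$$
Qg+1-Pe^g=I-\mathcal L(g),\qquad \mathcal L(g)=Q\big[e^{g-\ell}-1-(g-\ell)\big]. \tag{3}
$$

This is the variational form of KL used by Nguyen, Wainwright and Jordan (2010). For uniformly bounded $g$, the loss $\mathcal L(g)$ is comparable to $Q(g-\ell)^2$. The algorithm uses (3) both to select a scale and to center the increment.

**Algorithm 1 (WDI-SCUSUM).** The inputs are $\mathcal U,\mathcal V,m,B,\delta,\gamma$, with $N\ge6$. Put $n=\lfloor N/3\rfloor$.

1. Build $\widehat P,\widehat Q$ from the first $n$ points of each set. For $1\le j\le\lceil\log_2n\rceil$, let $g_j$ be (2) with $\sqrt{2\varepsilon}=2^{-j}$, clipped to $[-2B,2B]$.
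2. Let $\widehat P',\widehat Q'$ be the empirical measures of the next $n$ points of each set. Let $g$ be the $g_j$ that maximizes $\widehat Q'g_j-\widehat P'e^{g_j}$.
3. From the remaining $n_c=N_0-2n$ points of $\mathcal U$, compute
$$
U=\frac1{n_c}\sum_u e^{g(u)}+e^{2B}\sqrt{\frac{\log(1/\delta)}{2n_c}}.
$$
4. Set $Z_0=0$ and $Z_t=\max\{0,Z_{t-1}+g(X_t)+1-U\}$. Stop at $T_{\mathrm{WDI}}=\inf\{t:Z_t\ge\log\gamma\}$.

### 2.4 Sequential Guarantees

We use a standard CUSUM bound, stated for several recursions run in parallel, and an estimate of the error in (2).

**Lemma 2 (Parallel CUSUMs).** *Let $z_1,\ldots,z_J$ be bounded functions. Stop when any CUSUM with increments $z_j(X_t)$ reaches $\tau=\log(J\gamma)$. If $Pe^{z_j}\le1$ for all $j$, then (1) holds. If $Qz_j>0$ for some $j$, then $\operatorname{CADD}\le(\tau+\sup z_j)/Qz_j$.*

**Lemma 3 (Accuracy of the weighted integral).** *Let $(P,Q)\in\mathcal P$, and build (2) from $n\ge C$ draws from each law. If $n^{-1/(2\beta+d)}\le\sqrt{2\varepsilon}\le2n^{-1/(2\beta+d)}$, then*

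$$
\sup_{x\in\mathcal X}\mathrm E\,|g_\varepsilon(x)-\ell(x)|^2\le Cn^{-\alpha}.
$$

The proofs are in Appendices A.2 and A.3. The first theorem needs no assumption on the laws.

**Theorem 1 (False-alarm control).** *Let $P,Q$ be any laws on $\mathbb R^D$. With probability at least $1-\delta$ over $R$, the rule $T_{\mathrm{WDI}}$ satisfies (1) for every $\gamma$.*

The second compares the delay with the divergence between the true, unsmoothed laws.

**Theorem 2 (Detection delay).** *Let $(P,Q)\in\mathcal P$, and let $N$ exceed a sufficiently large constant. With probability at least $1-\eta$ over $R$, for every $\gamma$,*

$$
\operatorname{CADD}(T_{\mathrm{WDI}})\le\frac{\log\gamma+2B+1}{\mathrm{KL}(Q\|P)-C\big(N_0^{-1/2}+N^{-2\beta/(2\beta+d)}\big)}.
$$

Both theorems are proved in Appendix A.4.

## 3 Optimality of Diffusion Integration

We now compare WDI-SCUSUM with all procedures, including those that keep learning from the stream. Define the normalized excess delay

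$$
\mathcal E=I\cdot\operatorname{CADD}(T)-\log\gamma .
$$

Since $I_{\min}\le I\le2B$, it has the same order as $\operatorname{CADD}(T)-\log\gamma/I$. Let $\mathcal E^*(N_0,N_1,\gamma)$ be the infimum of those $x$ for which some procedure satisfies

$$
\Pr\big(\text{(1) holds}\big)\ge1-\delta,\qquad \Pr(\mathcal E\le x)\ge1-\eta\qquad\text{for all }(P,Q)\in\mathcal P. \tag{4}
$$

**Theorem 3 (Minimax excess delay).** *Let $M$ be the median of $N_0,N_1,\log\gamma$, and put*

$$
\rho=N_0^{-1/2}+N_0^{-4\beta/(4\beta+d)}+M^{-2\beta/(2\beta+d)}.
$$

*If $N_0,M\ge C$ and $\beta\ne d/2$, then*

$$
c\,\rho\log\gamma-C\log\log\gamma\ \le\ \mathcal E^*(N_0,N_1,\gamma)\ \le\ C\rho\log\gamma+C.
$$

*If $\beta=d/2$, the lower bound is unchanged, and the upper bound holds with the last term of $\rho$ multiplied by $\log M$.*

Appendix A.5 proves the lower bound, and Appendices A.6 and A.7 prove the upper bound. The attaining rule depends on which of the three numbers is smallest.

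| Smallest | $M$ | Attaining rule |
|---|---|---|
| $\log\gamma$ | $\min(N_0,N_1)$ | WDI-SCUSUM |
| $N_1$ | $\min(N_0,\log\gamma)$ | Parallel CUSUMs over candidates for $Q$ |
| $N_0$ | $\min(N_1,\log\gamma)$ | A scan against a confidence set for $P$ |

**Corollary 1.** *Fix $K\ge1$ and let $N\ge C$. If $\log\gamma\le KN$ or $\max(N_0,N_1)\le KN$, then WDI-SCUSUM satisfies (4) with $x=C_K\rho\log\gamma+C$. This holds for every $\beta\le m$, including $\beta=d/2$.*

*Proof.* Either condition gives $M\le KN$. Apply Theorems 1 and 2. ∎

**Fixed Reference Sets.** Adibi et al. keep the samples fixed and let the threshold grow. In that limit $M=\max(N_0,N_1)$, and the minimax relative loss in first-order delay has order $\rho$ (for $\beta\neq d/2$). The last term of $\rho$ therefore depends on the *larger* sample, whichever law produced it.

**Idea of the Lower Bound.** The false-alarm property depends only on $(R,P)$, and the delay after an immediate change depends only on $(R,Q)$. Given $R$, the posteriors of $P$ and $Q$ can therefore be coupled in any way. Coupling their unresolved fine features to agree produces a pair with smaller KL divergence, for which the procedure still has both properties. This gives a loss $(N_0+N_1)^{-\alpha}$. Two mixture arguments give $(N_1+L)^{-\alpha}$ and $(N_0+L)^{-\alpha}$. The largest of the three has order $M^{-\alpha}$.

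**Scope.** The bounds agree in order once $\rho\log\gamma$ exceeds a large multiple of $\log\log\gamma$. The rules in the last two rows of the table use the class $\mathcal H$ and are not computationally efficient. The logarithmic gap in those two rows at $\beta=d/2$ remains open.

# Supplementary Materials

## A Proofs

Put $s=\beta/d$, so that $\alpha=2s/(2s+1)$.

### A.1 Proof of Lemma 1

The function $\log\widehat p_h$ and its derivatives grow polynomially in space, locally uniformly in $h>0$. The heat equation gives $\partial_h\log\widehat p_h=\Delta\log\widehat p_h+\|\nabla\log\widehat p_h\|^2$. Hence

$$
\frac d{dh}\mathbb E_W\log\widehat p_h(x+\sqrt{2h}W)
=\mathbb E_W\big[(\Delta+\partial_h)\log\widehat p_h\big](x+\sqrt{2h}W)
=2\,\mathbb E_WS_H(x+\sqrt{2h}W;\widehat p_h).
$$

The same holds for $\widehat q_h$, so $\mathbb E_W\widehat\ell_h(x+\sqrt{2h}W)$ has derivative $-\overline G_h(x)$. Cancelling $e^{-\|y\|^2/(4h)}$ from both mixtures shows that $\widehat\ell_h(y)=O((1+\|y\|)/h)$. The expectation therefore tends to zero as $h\to\infty$, and integration gives the claim. ∎

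### A.2 Proof of Lemma 2

Let $A_n=J^{-1}\sum_j\sum_{k\le n}\exp\sum_{t=k}^nz_j(X_t)$. Under no change, $A_n-n$ is a supermartingale, and $A_T\ge\gamma$ on $\{T<\infty\}$. Optional stopping gives $\gamma\,\mathbb P_\infty(T\le n)\le\mathbb E_\infty\min(T,n)$. This implies both parts of (1).

After a change, the delay is at most the time needed by $\sum_{t\ge\nu}z_j(X_t)$ to reach $\tau$. That time is independent of $\{T\ge\nu\}$. The overshoot is at most $\sup z_j$, so Wald's identity gives the bound. ∎

### A.3 Proof of Lemma 3

Put $\sigma=\sqrt{2\varepsilon}$, which is small because $n$ is large. We show that for all $x\in\mathcal X$ and $w\in\mathbb R^D$,

$$
\mathrm E\Big|\sum_{j=1}^mc_j\widehat\ell_{j^2\varepsilon}(x+j\sigma w)-\ell(x)\Big|^2\le C(1+\|w\|)^Cn^{-\alpha}. \tag{5}
$$

The lemma follows by Jensen's inequality with $w=W$, and its noise-free version follows with $w=0$.

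*Large $w$.* Let $\|w\|>\sigma^{-1/4}$. Cancelling $e^{-\|w\|^2/2}$ from both mixtures gives

$$
|\widehat\ell_{j^2\varepsilon}(x+j\sigma w)|\le C(1+\|w\|)\sigma^{-2}\le C(1+\|w\|)^{9+4\beta}\sigma^\beta .
$$

Also $|\ell(x)|\le2B\|w\|^{4\beta}\sigma^\beta$, so (5) holds. From now on, $\|w\|\le\sigma^{-1/4}$.

*Local coordinates.* Split $w=w_T+w_N$ into its tangent and normal parts at $x$, and set

$$
k_t(u)=t^{-d}\exp\big(-\tfrac12\|w-(u-x)/t\|^2+\tfrac12\|w_N\|^2\big).
$$

Then $\widehat\ell_{t^2/2}(x+tw)=\log\widehat Qk_t-\log\widehat Pk_t$.

Near $x$, the manifold is a graph $v\mapsto x+v+\psi(v)$ over the tangent ball of radius $2r_0$. The graph contains all points of $\mathcal X$ within distance $r_0$ of $x$. The map $\psi$ takes normal values, satisfies $\psi(0)=0$ and $D\psi(0)=0$, and extends smoothly with compact support. By compactness, $r_0$ and the bounds on the derivatives of $\psi$ are uniform in $x$.

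Let $\chi$ be a smooth cutoff supported in $\|v\|<2r_0$ and equal to one on $\|v\|\le r_0$. Let $\mathrm{Jac}$ be the volume factor, and put $a(v)=\chi(v)\,p(x+v+\psi(v))\,\mathrm{Jac}(v)$. Then $\|a\|_{C^\beta}\le C$. For $0\le t\le m\sigma$, define

$$
b(t,z)=\int_0^1D\psi(utz)z\,du,\qquad
\Phi(t,z)=-\tfrac12\|z-w_T\|^2+w_N\cdot b-\tfrac12\|b\|^2,
$$

$$
F_p(t)=\int e^{\Phi(t,z)}a(tz)\,dz.
$$

For $t>0$ we have $b=\psi(tz)/t$. For $t\in[\sigma,m\sigma]$, points at distance at least $r_0$ from $x$ have $k_t\le e^{-c/\sigma^2}$. The substitution $v=tz$ therefore gives

$$
Pk_t=F_p(t)+O(e^{-c/\sigma^2}). \tag{6}
$$

*Bias.* Since $\|b\|\le Ct\|z\|^2$,

$$
w_N\cdot b\le C\sigma^{3/4}\big(\|z-w_T\|^2+\sigma^{-1/2}\big).
$$

Thus $\Phi\le1-\|z-w_T\|^2/4$. Also $\|\partial_t^jb\|\le C\|z\|^{j+1}$ for $j\le m$. As a function of $t$, the integrand of $F_p$ has $C^\beta$ norm at most $C(1+\|w\|+\|z\|)^Ce^{-\|z-w_T\|^2/4}$.

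On $\|z-w_T\|\le1$ we have $\Phi\ge-1$ and $a(tz)\ge c$, so $F_p\ge c$. Consequently,

$$
\|\log F_p\|_{C^\beta[0,m\sigma]}\le C(1+\|w\|)^C.
$$

Every polynomial $f$ of degree below $m$ satisfies $\sum_jc_jf(j\sigma)=f(0)$. Taylor's theorem and (6) now give

$$
\Big|\sum_jc_j\log Pk_{j\sigma}-\log F_p(0)\Big|\le C(1+\|w\|)^C\sigma^\beta .
$$

The same holds for $Q$, and $\log F_q(0)-\log F_p(0)=\ell(x)$.

*Sampling error.* For $t\in[\sigma,m\sigma]$, the preceding bounds give $0\le k_t\le C\sigma^{-d}$ on $\mathcal X$ and $Pk_t\ge c$. So $Y=\widehat Pk_t/Pk_t$ has mean one and variance at most $C/(n\sigma^d)$. Bernstein's inequality gives $\Pr(Y<1/2)\le e^{-cn\sigma^d}$. Moreover $|\log Y|\le C\sigma^{-2}$, because $|\log k_t|\le C\sigma^{-2}$ on $\mathcal X$. Since $n\sigma^d\asymp n^\alpha$,

$$
\mathrm E\log^2Y\le4\operatorname{Var}Y+C\sigma^{-4}e^{-cn\sigma^d}\le Cn^{-\alpha}.
$$

The same bound holds for $Q$. Together with $\sigma^{2\beta}\asymp n^{-\alpha}$, this proves (5). ∎

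### A.4 Proofs of Theorems 1 and 2

Write $z=g+1-U$. The function $g$ is independent of the points used in Step 3, so Hoeffding's inequality gives $\Pr(U\ge Pe^g)\ge1-\delta$. On this event $Pe^z\le Ue^{1-U}\le1$. Lemma 2 proves Theorem 1.

For Theorem 2, condition on Step 1 and write $\mathcal L_j=\mathcal L(g_j)$. Up to a term that does not depend on $j$, the criterion in Step 2 equals $-\mathcal L_j+\zeta_j$, where

$$
\zeta_j=(\widehat Q'-Q)(g_j-\ell)-(\widehat P'-P)(e^{g_j}-e^\ell).
$$

Boundedness gives $\mathrm E\zeta_j^2\le C\mathcal L_j/n$. With $0/0=0$, the sum $S=\sum_j\zeta_j^2/\mathcal L_j$ therefore has mean at most $C\log n/n$. Also $|\zeta_j|\le(S+\mathcal L_j)/2$.

The selected index $\hat\jmath$ satisfies $\mathcal L_{\hat\jmath}\le\mathcal L_j+|\zeta_j|+|\zeta_{\hat\jmath}|$, and hence $\mathcal L_{\hat\jmath}\le3\mathcal L_j+2S$, for every $j$. One scale in the grid satisfies Lemma 3, and clipping cannot increase the error because $|\ell|\le2B$. Thus $\mathrm E\mathcal L(g)\le CN^{-\alpha}$.

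By (3),

$$
Qz=I-\mathcal L(g)-(U-Pe^g),
$$

and $\mathrm E|U-Pe^g|\le CN_0^{-1/2}$. Markov's inequality gives $Qz\ge I-C(N_0^{-1/2}+N^{-\alpha})$ with probability at least $1-\eta$. Since $z\le2B+1$, Lemma 2 completes the proof. ∎

### A.5 Proof of the Lower Bound in Theorem 3

Fix a procedure satisfying (4). We may assume $x\le L$, since otherwise the bound is immediate. Include any offline randomization in $R$, and put $\theta=1-\delta-\eta$.

For a given $R$, say that $P'$ *passes* if the second inequality in (1) holds for a stream drawn from $P'$. Let $\mu(Q')$ be the mean of $T$ for a stream drawn entirely from $Q'$. The event $\mathcal E\le x$ implies $I\mu(Q)\le L+x$.

**Change of measure.** Let $\mathbb P,\mathbb Q$ be any two laws of the stream. Suppose that $\mathbb P(T\le n)\le n/\gamma$ for all $n$, and that $\mu=\mathbb E_{\mathbb Q}T<\infty$. Summation by parts gives

$$
\mathbb E_{\mathbb P}e^{-T/\mu}\le\gamma^{-1}\sum_{n\ge1}e^{-n/\mu}\le\mu/\gamma.
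$$

Let $\mathrm{KL}_T$ denote divergence on the stopped $\sigma$-field. The Donsker–Varadhan inequality, applied to $-T/\mu$, gives

$$
\mathrm{KL}_T(\mathbb Q\|\mathbb P)\ge L-\log(e\mu). \tag{7}
$$

Suppose now that for some $R$ and some $J\in[I_{\min},C]$,

$$
P'\text{ passes},\qquad \mu(Q')\le\frac{L+x}J,\qquad \mathrm{KL}(Q'\|P')\le J-\Delta, \tag{8}
$$

where $\Delta>0$. Wald's identity and (7) give $(L+x)(1-\Delta/J)\ge L-C\log L$. Hence (8) implies $x\ge c\Delta L-C\log L$.

**Perturbations.** Let $I_*=\mathrm{KL}(Q_*\|P_*)$ and $\ell_*=\log(q_*/p_*)$. For $k\ge1$, take $k$ disjoint cubes of side $\asymp k^{-1/d}$ in one chart. In each cube, place four disjoint rescaled copies of a smooth bump. Some nonzero combination $f_i$ of the four is orthogonal to $p_*$, $q_*$ and $q_*\ell_*$. Normalize it so that

$$
Q_*f_i^2=r/k,\qquad r=a^2k^{-2s},
$$

where $a\in(0,1)$ is a small constant.

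For $\omega\in\{-1,0,1\}^k$, the function $f_\omega=\sum_i\omega_if_i$ satisfies $\|f_\omega\|_\infty\le C\sqrt r$ and $\|f_\omega\|_{C^\beta}\le Ca$. Put $p_\omega=p_*(1+f_\omega)$ and $q_\omega=q_*(1+f_\omega)$. For small $a$ these lie in $\mathcal H$. Orthogonality and a Taylor expansion with remainder $O(r^{3/2})$ give

$$
\mathrm{KL}(Q_\xi\|P_\omega)=I_*+\mathrm{KL}(Q_\xi\|Q_\omega),\qquad
\Big|\mathrm{KL}(Q_\xi\|Q_\omega)-\frac{r\|\xi-\omega\|^2}{2k}\Big|\le\frac r{100}. \tag{9}
$$

In particular, every pair $(P_\omega,Q_\xi)$ belongs to $\mathcal P$.

**Step 1: the terms involving only $N_0$.** Let $P'=(1-t)P_*+tQ_*$ with $t=cN_0^{-1/2}$. For small $c$, the pair $(P',Q_*)$ is in $\mathcal P$. Since $\chi^2(P'\|P_*)\le Ct^2$, the laws of $R$ under $(P',Q_*)$ and $(P_*,Q_*)$ are at total variation distance less than $\theta$.

Under $(P_*,Q_*)$, therefore, $P'$ passes with probability greater than $\eta$, and $I_*\mu(Q_*)\le L+x$ with probability at least $1-\eta$. Both events occur for some $R$. Convexity gives $\mathrm{KL}(Q_*\|P')\le(1-t)I_*$, so (8) holds with $\Delta\asymp N_0^{-1/2}$.

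The second term uses the usual mixture bound for functionals (Birgé and Massart, 1995). For independent uniform $\omega,\omega'\in\{\pm1\}^k$,

$$
1+\chi^2\big(\mathrm E P_\omega^{N_0}\,\big\|\,P_*^{N_0}\big)
=\mathrm E\Big(1+\sum_i\omega_i\omega_i'P_*f_i^2\Big)^{N_0}\le e^{CN_0^2r^2/k}.
$$

Choose $k\asymp N_0^{2/(4s+1)}$ large enough that the total variation distance is below $\theta$. Under the mixture, $P_*$ passes with probability greater than $\eta$. By (9), $\mu(Q_*)\le(L+x)/(I_*+0.49r)$ with probability at least $1-\eta$. So (8) holds with $\Delta=0.49r\asymp N_0^{-4s/(4s+1)}$.

**Posteriors.** In the remaining steps, $S$ is one of $N_0+N_1$, $N_1+L$ and $N_0+L$. For a small constant $\vartheta$, take $k=\lceil(S/\vartheta)^{1/(2s+1)}\rceil$. Then $Sr/k\le\vartheta$ and $r\asymp_\vartheta S^{-\alpha}$. The constants $C$ below do not depend on $\vartheta$.

Suppose that $\omega$ is uniform on $\{\pm1\}^k$ and that at most $S$ points are drawn from $P_\omega$, or from $Q_\omega$. The supports of the $f_i$ are disjoint, so the posterior of $\omega$ is a product measure. Given $\omega$, the posterior log-odds of $\omega_i$ is a sum of at most $S$ i.i.d. terms $\log\frac{1+f_i}{1-f_i}$. Each has mean and second moment $O(r/k)$. Hence the posterior mean $\bar\omega$ satisfies

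$$
\mathrm E\,\bar\omega_i^2\le C\vartheta. \tag{10}
$$

**Step 2: $S=N_0+N_1$.** Draw independent uniform $\omega,\xi$, and generate $R$ from $(P_\omega,Q_\xi)$. By Chebyshev's inequality, $\|\xi-\omega\|^2\ge k$ with probability at least $1-4/k$. Thus, with probability at least $1-\eta-4/k$,

$$
\mu(Q_\xi)\le\frac{L+x}{I_*+0.49r}.
$$

Construct $\omega'$ so that, given $R$, it has the posterior law of $\omega$ and each coordinate is maximally coupled to the corresponding coordinate of $\xi$. This is possible because both posteriors are products. The pair $(R,\omega')$ has the same law as $(R,\omega)$, so $P_{\omega'}$ passes with probability at least $1-\delta$.

By (10), $\Pr(\omega_i'\ne\xi_i)=\frac12\mathrm E|\bar\omega_i-\bar\xi_i|\le C\sqrt\vartheta$. With probability at least $1-C\sqrt\vartheta$, we therefore have $\|\xi-\omega'\|^2\le k/2$, and hence

$$
\mathrm{KL}(Q_\xi\|P_{\omega'})\le I_*+0.26r.
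$$

For small $\vartheta$ we have $4/k+C\sqrt\vartheta<\theta$, so the three events intersect. This gives (8) with $\Delta=0.23r$.

**Setup for Steps 3 and 4.** Draw a uniform $\omega$. In Step 3 the true pair is $(P_*,Q_\omega)$, and in Step 4 it is $(P_\omega,Q_*)$. Call $\omega$ *good* for $R$ if its pair $(P',Q')$ has $P'$ passing and $\mathrm{KL}(Q'\|P')\mu(Q')\le L+x$.

The posterior probability of the good set has mean at least $\theta$. By (10), $\Pr(\|\bar\omega\|^2>\sqrt\vartheta k)<\theta/2$ for small $\vartheta$. We can therefore fix an $R$ for which the good set has posterior probability at least $\theta/2$ and $\|\bar\omega\|^2\le\sqrt\vartheta k$. Let $\pi$ be the posterior conditioned on the good set.

Put $n=\lfloor L/(4B+1)\rfloor$ and $T'=\max(T,n)$. For a good pair, the likelihood ratio is at most $e^{2B}$ per observation, so $Q'(T\le n)\le e^{2Bn}n/\gamma\le Le^{-L/2}$. Hence

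$$
\mathrm{KL}(Q'\|P')\,\mathbb E_{Q'}T'\le L+x+C. \tag{11}
$$

The time $T'$ inherits the false-alarm bound of $T$.

Define $Y=\int\prod_{t\le n}(1+f_\omega(X_t))\,\pi(d\omega)$, so that $\mathbb E_{Q_*}Y=1$. Let $\omega,\omega'$ be independent draws from the unconditioned posterior. Hoeffding's lemma gives

$$
\mathbb E_{Q_*}Y^2\le\frac4{\theta^2}\,\mathrm E\Big(1+\frac rk\langle\omega,\omega'\rangle\Big)^n
\le\frac4{\theta^2}\exp\Big(\frac{nr\|\bar\omega\|^2}k+\frac{n^2r^2}{2k}\Big)\le e^V, \tag{12}
$$

where $V=2\sqrt\vartheta\,nr+\log(4/\theta^2)$.

**Step 3: $S=N_1+L$.** Let $\overline{\mathbb Q}=\int Q_\omega^\infty\,\pi(d\omega)$, and let $\mathcal I$ denote mutual information when $\omega\sim\pi$. Since $T'\ge n$,

$$
\int\mathrm{KL}_{T'}(Q_\omega^\infty\|P_*^\infty)\,\pi(d\omega)
\ge\mathrm{KL}_{T'}(\overline{\mathbb Q}\|P_*^\infty)+\mathcal I(\omega;X_1,\ldots,X_n).
$$

The left side is at most $L+x+C$ by (11). The first term on the right is at least $L-C\log L$ by (7). By (9), (12) and Jensen's inequality, the second term is

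$$
n\int\mathrm{KL}(Q_\omega\|Q_*)\,\pi(d\omega)-\mathbb E_{Q_*}[Y\log Y]\ge0.49nr-V.
$$

For small $\vartheta$, this gives $x\ge crL-C\log L$.

**Step 4: $S=N_0+L$.** The mixture $\overline{\mathbb P}=\int P_\omega^\infty\,\pi(d\omega)$ satisfies the hypothesis of (7). Let $J$ be the maximum of $\mathrm{KL}(Q_*\|P_\omega)$ over good $\omega$. Then $J\ge I_*+0.49r$.

Every one-step predictive law of $\overline{\mathbb P}$ is a mixture of good $P_\omega$. By convexity, the divergence from $Q_*$ to it is at most $J$. The chain rule, (7) and (11) give

$$
L-C\log L\le nI_*-\mathbb E_{Q_*}\log Y+J(\mathbb E_{Q_*}T'-n)
\le L+x+C-0.49nr-\mathbb E_{Q_*}\log Y. \tag{13}
$$

To bound the last term we combine a second moment with concentration, a device from Frieze (1990). The Paley–Zygmund inequality and (12) give $Q_*(Y\ge1/2)\ge e^{-V}/4$. Changing one observation changes $\log Y$ by at most $C\sqrt r$. So McDiarmid's inequality gives

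$$
Q_*(\log Y\ge\mathbb E_{Q_*}\log Y+u)\le e^{-cu^2/(nr)}\qquad(u>0).
$$

Comparing the two bounds,

$$
-\mathbb E_{Q_*}\log Y\le\log2+C\sqrt{nr(V+2)}\le0.2nr+C
$$

for small $\vartheta$. Substitution in (13) gives $x\ge crL-C\log L$.

The smallest of the three values of $S$ is at most $2M$. Steps 1–4 therefore give $x\ge c\rho L-C\log L$. ∎

### A.6 Estimation Tools

**Pilot estimates.** From $n$ draws from $p\in\mathcal H$ one can construct $\widetilde p\in\mathcal H$ with

$$
\mathrm E\|\widetilde p-p\|_4^4\le Cn^{-2\alpha}. \tag{14}
$$

Indeed, in each chart a kernel estimate of order at least $\beta$ and bandwidth $h\asymp n^{-1/(2\beta+d)}$ has bias $O(h^\beta)$ and fourth central moment $O((nh^d)^{-2})$. Projection onto the compact set $\mathcal H$ in $L^4$ at most doubles the error.

**Nets.** Give $\mathcal H$ the distance $\|\log p-\log p'\|_\infty$. Its metric entropy at radius $u$ is at most $Cu^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1, applied in charts). Put $\kappa=M^{-\alpha/2}$, and choose a $\kappa$-net $\mathcal N\subset\mathcal H$ with $\log|\mathcal N|\le CM\kappa^2$. Write $[p]$ for the point of the net nearest to $p$.

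Let $(\varphi_f)_{f\in\mathcal N}$ be functions bounded by $C$, with $f\mapsto\varphi_f$ being $C$-Lipschitz into the supremum norm. For i.i.d. $X_t$, put

$$
\Omega_n=\max_f\Big|\sum_{t\le n}\big(\varphi_f(X_t)-\mathrm E\varphi_f(X_t)\big)\Big|.
$$

Hoeffding's inequality and Dudley's entropy bound (ibid., Section 2.2) give, for $s\ne1/2$,

$$
\begin{aligned}
(\mathrm E\,\Omega_n^4)^{1/4}&\le C\sqrt n\Big(1+\int_0^{2B}\max(u,\kappa)^{-1/(2s)}du\Big)\\
&\le C\sqrt n\,(1+\kappa^2\sqrt M)\le C\rho\sqrt{n\max(N_0,M)}.
\end{aligned} \tag{15}
$$

For $s=1/2$ the integral is $O(\log M)$. The final bound then holds with $\rho$ modified as in Theorem 3, and we use that value of $\rho$ in Appendix A.7.

The next lemma extends to our setting the cubic expansion of Kerkyacharian and Picard (1996).

**Lemma 4 (Cross-entropy estimation).** *For known $f\in\mathcal H$ and $n\ge C$ draws from $p\in\mathcal H$, the integral $\int f\log p$ can be estimated with mean absolute error at most $C(n^{-1/2}+n^{-4s/(4s+1)})$.*

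*Proof.* Split the sample into four blocks of comparable size. Form $\widetilde p$ from the first block and condition on it. Expand $\log p$ about $\widetilde p$ to third order. By (14), the integrated remainder has mean $O(n^{-2\alpha})$, which is within the claimed bound.

After a partition of unity, it suffices to estimate $\int b\Delta^j\,dz$ for $j=1,2,3$ in a chart. Here $\Delta$ is the difference between the Lebesgue densities corresponding to $p$ and $\widetilde p$. The function $b$ is known and is supported in a fixed compact subset of the chart. Both have $C^\beta$ norm at most $C$.

Let $H$ be a smooth, even, compactly supported kernel with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Put

$$
H_k(z)=kH(k^{1/d}z),\qquad K_k=2H_k-H_k*H_k,\qquad \Delta_k=K_k*\Delta.
$$

Near the support of $b$, we have $\|\Delta_k\|_{C^\beta}\le C$ and $|\Delta-\Delta_k|\le Ck^{-s}$. If $g$ is supported there and $\|g\|_{C^\beta}\le C$, then

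$$
\int g(\Delta-\Delta_k)=\int(g-H_k*g)(\Delta-H_k*\Delta)=O(k^{-2s}). \tag{16}
$$

Take $k=\max(n,n^{2/(4s+1)})\le n^2$, and let $A=\Delta_n$ and $F=\Delta_{\sqrt{kn}}$. Then

$$
\Delta^3=3A\Delta^2+(3F^2-6AF)\Delta+3AF^2-2F^3+(\Delta-F)^2(\Delta+2F-3A).
$$

The last term is $O((kn)^{-s}n^{-s})=O(k^{-2s})$. In the other terms, and in $\int b\Delta$ and $\int b\Delta^2$, (16) allows us to replace $\Delta$ by $\Delta_k$ with error $O(k^{-2s})$.

What remains is a bounded number of integrals $\int b\prod_i\Delta_{k_i}$ with at most three factors. Their resolutions satisfy $k\ge k_1\ge k_2\ge k_3\ge n$, and $k_2k_3\le kn$ when there are three factors.

Estimate each factor from a separate block. The error $e_i$ of the $i$th factor is $K_{k_i}$ convolved with a centered empirical measure. These errors are independent and centered, and

$$
|\operatorname{Cov}(e_i(z),e_i(z'))|\le\frac Cn\Big(1+k_i\mathbf 1\{\|z-z'\|\le Ck_i^{-1/d}\}\Big).
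$$

The estimation error is a sum of terms $\int b_S\prod_{i\in S}e_i$, with $S$ nonempty and $b_S$ bounded. In the second moment of such a term, integrate the covariance with the largest $k_i$, which contributes $C/n$. Bound each other covariance by $Ck_i/n$. The result is at most $Ck/n^2$.

The total error is thus $O(k^{-2s}+\sqrt k/n)$, as required. ∎

### A.7 Proof of the Upper Bound in Theorem 3

If $L$ is the smallest of $N_0,N_1,L$, then $M=N$, and Theorems 1 and 2 give the bound. In the other two cases $M\le L$. We then use the threshold

$$
\tau=L+\log|\mathcal N|\le(1+C\rho)L.
$$

Since $N_0,M\ge C$, the number $\rho$ is small.

**The case where $N_1$ is smallest.** Here $M\le N_0$. Form $\widetilde p$ from half of $\mathcal U$, and let $\widehat P$ be the empirical measure of the other half. For $f\in\mathcal N$, put

$$
U_f=\widehat P(f/\widetilde p)+C_1\rho,\qquad z_f=\log(f/\widetilde p)+1-U_f.
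$$

By (15) and Markov's inequality, a large $C_1$ ensures that

$$
0\le U_f-P(f/\widetilde p)\le2C_1\rho\quad\text{for all }f
$$

with probability at least $1-\min(\delta,\eta/2)$. On this event $Pe^{z_f}\le1$ for all $f$, so the parallel CUSUMs of Lemma 2 satisfy (1).

By (3) and (14), with probability at least $1-\eta$,

$$
Qz_{[q]}\ge I-C\big(\kappa^2+\|\widetilde p-p\|_2^2\big)-2C_1\rho\ge I-C\rho.
$$

Lemma 2 gives $\mathcal E\le C\rho L+C$.

**The case where $N_0$ is smallest.** Here $N_0\le M\le\min(N_1,L)$. We first construct a confidence set for $P$ whose members are all almost as far from $Q$ as $P$ is.

Form a pilot $\widetilde q$ from half of $\mathcal V$, and let $\widehat Q$ be the empirical measure of the other half. For $p'\in\mathcal H$, put

$$
\Lambda(p')=\widehat Q\log[p']+\int\widetilde q\,\big(\log p'-\log[p']\big).
$$

By (14) and (15),

$$
\mathrm E\sup_{p'}|\Lambda(p')-Q\log p'|\le C\rho+\kappa\,\mathrm E\|\widetilde q-q\|_1\le C\rho.
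$$

Let $\check q\in\mathcal H$ minimize $\sup_{p'}|\int\check q\log p'-\Lambda(p')|$. The triangle inequality gives

$$
\mathrm E\sup_{p'\in\mathcal H}\Big|\int(\check q-q)\log p'\Big|\le C\rho. \tag{17}
$$

This is the known gain in rate for smooth test functions (Uppal, Singh and Póczos, 2019).

Apply Lemma 4 to $\mathcal U$ with $f=\check q$, obtaining an estimate $\widehat\Theta$ of $\int\check q\log p$ with mean absolute error $O(\rho)$. Define

$$
\mathcal C=\Big\{p'\in\mathcal H:\int\check q\log p'\le\widehat\Theta+C_1\rho\Big\}.
$$

For large $C_1$, (17) and Markov's inequality show that, with probability at least $1-\min(\delta,\eta)$,

$$
p\in\mathcal C,\qquad \mathrm{KL}(Q\|P')\ge I-C\rho\quad\text{for all }p'\in\mathcal C. \tag{18}
$$

Let $\mathcal N_0=\{[p']:p'\in\mathcal C\}$. For $f_0\in\mathcal N_0$ and $f_1\in\mathcal N$, put

$$
z_{f_0,f_1}=\log\frac{f_1}{f_0}+1-\sup\big\{P'(f_1/f_0):p'\in\mathcal C,\ [p']=f_0\big\}.
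$$

The stopping rule is

$$
T=\inf\Big\{n:\ \max_{f_1\in\mathcal N}\ \max_{k\le n}\ \min_{f_0\in\mathcal N_0}\ \sum_{t=k}^nz_{f_0,f_1}(X_t)\ge\tau\Big\},
$$

with $T=1$ if $\mathcal C$ is empty. Assume (18) from now on.

*False alarms.* Every $z_{[p],f_1}$ satisfies $Pe^{z}\le1$. The rule $T$ stops no earlier than the parallel CUSUMs with these increments. Lemma 2 therefore gives (1).

*Delay.* Take $f_1=[q]$. If $[p']=f_0$, then $|\log(f_1/f_0)-\log(q/p')|\le2\kappa$. Applying identity (3) to $(P',Q)$ and using (18),

$$
Qz_{f_0,[q]}\ge I':=I-C\rho\qquad\text{for all }f_0\in\mathcal N_0.
$$

Let $T_0$ be the first $n$ at which all these sums over the first $n$ post-change observations are at least $\tau$. The delay is at most $T_0$, and $T_0$ is independent of the pre-change data.

Define $\Omega_n$ from the post-change observations with $\varphi_f=\log f$. Since $\log[q]$ is one of these functions, each sum is at least $nI'-2\Omega_n$. Put

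$$
\Xi=\sup_{n\ge0}\big(2\Omega_n-\rho(n+L)\big)^+.
$$

We bound $\Xi$ using $(u-v)^+\le u^4/v^3$ on the blocks $2^jL\le n+L<2^{j+1}L$. The process $\Omega_n$ is a submartingale, so Doob's inequality and (15) give

$$
\mathbb E_Q\Xi\le C\sum_{j\ge0}\frac{\rho^4(2^jL)^2L^2}{(\rho\,2^jL)^3}\le C\rho L.
$$

Every $n<T_0$ satisfies $(I'-\rho)n\le\tau+\rho L+\Xi$. Hence

$$
\operatorname{CADD}(T)\le\mathbb E_QT_0\le1+\frac{(1+C\rho)L}{I-C\rho},
$$

which gives $\mathcal E\le C\rho L+C$. ∎
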